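# One Edge Can Erase the Advantage of Graph Neural Networks Over Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a dense stochastic block model, a two-layer graph convolutional network (GCN) provably learns weaker signals than a multilayer perceptron (MLP). The known guarantee multiplies the sample size by $D^{(q-2)/2}$, where $D$ is the expected degree and $q>2$ is the power of the ReLU activation. All degrees in that model are nearly equal, so the guarantee does not reveal which property of a graph produces the gain. We identify this property as a nonlinear Perron value of the convolution, which defines an effective sample size $n_{\rm eff}$. On every homophilous graph, gradient flow learns the signal once $n_{\rm eff}\,\mathrm{SNR}^q=\tilde\Omega(1)$. We prove a matching converse for all graphs without inter-class edges and for several dense families, including degree-corrected block models. The gain can be far smaller than the expected degree suggests, because noise memorization starts at the most vulnerable nodes and then spreads through their class. In particular, adding a single edge between two nodes of the same class can return the threshold of a GCN to that of an MLP.

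## 1 Introduction

A graph convolution averages the features of each node over its neighborhood. On a homophilous graph, this keeps the part of the features that depends on the label and shrinks the rest.

Feature learning theory quantifies the effect on training. For signal-noise data and the activation $\mathrm{ReLU}^q$, Cao et al. [2] showed that a two-layer network without a graph passes from noise memorization to signal learning at $n\,\mathrm{SNR}^q=\tilde\Theta(1)$. Huang et al. [1] added a convolution over a stochastic block model (SBM) of expected degree $D\gtrsim\sqrt{n\log n}$. Their main theorem gives signal learning under the weaker condition
$$n\,D^{(q-2)/2}\,\mathrm{SNR}^q=\tilde\Omega(1).\tag{1}$$

In that model the minimum, mean and maximum degrees agree. Real graphs have leaves and hubs, and for them (1) has no clear reading. One might expect a few atypical nodes to be harmless, since each carries only a $1/n$ share of the loss. We therefore ask:

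*Which property of the graph does the factor $D^{(q-2)/2}$ measure, and can a single atypical node change it?*

Our contributions are as follows.

- **A guarantee on every homophilous graph.** We define an effective sample size $n_{\rm eff}$ and prove signal learning when $n_{\rm eff}\mathrm{SNR}^q=\tilde\Omega(1)$. The graph need not be random, dense or regular.
- **A matching converse.** For three families of graphs, we prove that below this threshold the training loss still vanishes, but one class does not learn the signal. This makes (1) necessary as well as sufficient. For a degree-corrected SBM with $q=3$, the gain over an MLP is $\min\{D_{\min}^{3/2},H^{1/2}\}$, where $H$ is the harmonic mean of the degrees.
- **Instability of the advantage.** We give two graphs that differ in one edge, whose endpoints have the same label. The first has the full gain in (1), and the second has none. With hubs, a GCN can be worse than an MLP by a factor of order $n$ in sample size, even if every edge is homophilous.

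## 2 Related Work

**Feature learning.** The data model and the comparison of signal and noise growth come from Allen-Zhu and Li [3] and Cao et al. [2]. The closest work is [1], whose network we use. It proves a sufficient condition on the dense SBM and no converse. The converse in [2] relies on samples being memorized almost independently, which fails after a graph convolution.

**Graph convolution and node degree.** Baranwal et al. [4] quantified how a convolution improves linear separability, and Li et al. [5] extended this to the degree-corrected SBM of [6]. Work on degree bias [7, 8] explains why predictions at low-degree nodes are less accurate. Our effect is different: one low-degree node changes what is learned for its whole class. Yang et al. [9] observed, in the kernel regime, that training propagates residuals along the graph.

**Blow-up methods.** Our graph parameter is a constrained nonlinear form of the Collatz–Wielandt formula. The converse uses Kaplan's method [10] of proving blow-up through one linear functional, which we obtain by convex separation. The link between stationary solutions and the absence of blow-up is classical for semilinear heat equations [11].

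## 3 Problem Setup

### 3.1 Notations

We fix $q>2$ and $\kappa\in(0,1/2)$, and put $\vartheta=1-\kappa$. The letters $c,C$ denote positive constants that depend only on $q$ and $\kappa$ and may change between lines. The relation $\asymp$ means equality up to such constants. We write $[x]_+=\max\{x,0\}$. Powers, maxima and inequalities of vectors are entrywise.

### 3.2 Data Model

Let $G$ be a graph on $[n]$ with labels $y_i\in\{\pm1\}$ and nonempty classes $V_j=\{i:y_i=j\}$. The neighborhood $\mathcal N(i)$ includes $i$. We put $D_i=|\mathcal N(i)|$ and $\nu_i=D_i^{-1/2}$, so a leaf has $D_i=2$.

Node $i$ has features $[y_i\boldsymbol\mu,\boldsymbol\xi_i]$, where $\boldsymbol\mu\in\mathbb R^d$ is nonzero. The $\boldsymbol\xi_i$ are independent centered Gaussians with covariance $\sigma_p^2(\mathbf I-\boldsymbol\mu\boldsymbol\mu^\top/\|\boldsymbol\mu\|^2)$. We set $\mathrm{SNR}=\|\boldsymbol\mu\|/(\sigma_p\sqrt d)$.

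The convolution matrix is $P_{ik}=\mathbb 1\{k\in\mathcal N(i)\}/D_i$. It produces $\tilde y_i=\sum_kP_{ik}y_k$ and $\tilde{\boldsymbol\xi}_i=\sum_kP_{ik}\boldsymbol\xi_k$. Throughout, $G$ is *homophilous*, meaning that $\kappa_i:=y_i\tilde y_i\ge\kappa$ for all $i$. The overlaps of neighborhoods are recorded by
$$\mathbf K=\mathbf P\mathbf P^\top,\qquad K_{ik}=\frac{|\mathcal N(i)\cap\mathcal N(k)|}{D_iD_k}.$$
We have $K_{ik}\le K_{ii}=\nu_i^2$, and every nonzero entry is at least $n^{-2}$.

### 3.3 Graph Neural Network Model

As in [1], the output at node $i$ is
$$f_i=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big([\langle\mathbf w_{j,r},\tilde y_i\boldsymbol\mu\rangle]_+^q+[\langle\mathbf w_{j,r},\tilde{\boldsymbol\xi}_i\rangle]_+^q\Big).$$
A graph without edges gives the MLP. The training loss is $L_{\mathcal S}=\frac1n\sum_i\ell(y_if_i)$, where $\ell(x)=\log(1+e^{-x})$. The weights start with independent $N(0,\sigma_0^2)$ entries and follow the gradient flow
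$$\dot{\mathbf W}=-\frac{nm}{q\sigma_p^2d}\nabla L_{\mathcal S}(\mathbf W).$$
The prefactor only fixes the unit of time.

For testing, fix any homophilous graph in which each class has at least a fraction $\kappa$ of the nodes. The test loss $L_{\mathcal D}$ is the expected average loss on this graph with freshly drawn noise. In [1] the test node is instead attached to the training graph, so it reuses the training noise. Fresh noise isolates what has been learned about $\boldsymbol\mu$. Our statements about the weights do not depend on this choice.

### 3.4 Weight Decomposition

We adapt the signal-noise decomposition of [2], using the aggregated noise vectors. Define
$$\omega_i=-\ell'(y_if_i)\in(0,1),\qquad \Omega_i(t)=\int_0^t\omega_i,$$
$$\gamma_{j,r}=j\langle\mathbf w_{j,r},\boldsymbol\mu\rangle,\qquad g_{j,r,i}=\langle\mathbf w_{j,r},\tilde{\boldsymbol\xi}_i\rangle,\qquad \rho_{j,r,i}(t)=\int_0^t\omega_i[g_{j,r,i}]_+^{q-1}.$$
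With $\hat K_{ki}=\langle\tilde{\boldsymbol\xi}_k,\tilde{\boldsymbol\xi}_i\rangle/(\sigma_p^2d)$, the flow gives
$$\dot\gamma_{j,r}=\mathrm{SNR}^2\sum_i\omega_i\kappa_i^q[jy_i\gamma_{j,r}]_+^{q-1},\tag{2}$$
$$g_{j,r,k}(t)=g_{j,r,k}(0)+\sum_ijy_i\hat K_{ki}\,\rho_{j,r,i}(t).\tag{3}$$
Let $\Psi_j=\frac1m\sum_r[\gamma_{j,r}]_+^q$. Dropping the neurons of the other class shows that
$$y_if_i\le\Psi_j+\max_r[g_{j,r,i}]_+^q\qquad(i\in V_j).\tag{4}$$

## 4 Theoretical Results

We use the scales
$$\varepsilon=\sigma_0\sigma_p\sqrt d,\quad \iota=6\sqrt{\log(nm)},\quad M=\varepsilon^{2-q}\mathrm{SNR}^{-q},\quad T^*=\exp(d^{1/(4q)}).$$
Note that $\sigma_0\|\boldsymbol\mu\|=\varepsilon\,\mathrm{SNR}$.

**Assumption 4.1.** For a sufficiently large constant $C_0=C_0(q,\kappa)$:

1. $n\ge C_0$ and $m\ge C_0\log n$;
2. $\varepsilon\max\{1,\mathrm{SNR}\}\le(nm)^{-C_0}$;
3. $d\ge(\varepsilon\min\{1,\mathrm{SNR}\})^{-C_0}$.

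This is the regime of small initialization and high dimension studied in [1, 2], with exponents that we have not optimized. The horizon $T^*$ is far longer than the polynomial time needed for training.

**Definition 4.2.** The *gain* of a nonempty set $U\subseteq[n]$ is
$$\Gamma(U)=\max_{\mathbf h\ge\boldsymbol\nu}\ \min_{i\in U}\ \frac{h_i}{\sum_{k\in U}K_{ik}h_k^{q-1}},$$
where $\mathbf h$ is indexed by $U$. Write $\Gamma(G)=\Gamma([n])$. If $\mathcal C_i$ is the connected component of node $i$, the *effective sample size* is
$$n_{\rm eff}=\min_{j=\pm1}\sum_{i\in V_j}\Gamma(\mathcal C_i).$$

For a connected graph with classes of comparable size, $n_{\rm eff}\asymp n\,\Gamma(G)$.

**Theorem 4.3 (Signal learning).** Under Assumption 4.1, with probability at least $1-1/n$, the training loss satisfies $L_{\mathcal S}(t)\le CM/(nt)$ for all $t\ge CM$. If in addition
$$n_{\rm eff}\,\mathrm{SNR}^q\ge C_1\iota^{q-2}$$
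for a large constant $C_1$, then for $CM\le t\le T^*$:

- Both classes learn the signal: $\max_r[\gamma_{j,r}(t)]_+^q\ge\log(ct/M)$ for $j=\pm1$.
- If $G$ is connected, the noise is not memorized: $\max_{j,r,i}g_{j,r,i}(t)\le3\iota\varepsilon n^{2/(q-2)}$.
- The test loss is small: $L_{\mathcal D}(t)\le C(M/t)^{\kappa^q}+e^{-n^2}$.

For the converse, let $B$ be the set of nodes $i$ such that $K_{ik}>0$ for some $k$ of the other class. We call $G$ *assortative* if the following hold:

- $G$ is connected and $|V_{\pm1}|\ge\kappa n$.
- Each class is connected through its pairs with $K_{ik}>0$.
- For some $\beta>0$, we have $K_{ik}\ge\beta$ whenever $i,k\in B$ have equal labels, and $K_{ik}\le\vartheta\beta$ whenever $y_i\ne y_k$.

We consider three types of graph.

- **Type A.** No edge joins the two classes. The graph is otherwise arbitrary.
- **Type B.** $G$ is assortative, $B\ne[n]$, and $\Gamma([n]\setminus B)\le\Gamma(G)/\kappa$.
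- **Type C.** $G$ is assortative, $B=[n]$, $\beta\ge\kappa/n$, and $K_{ik}\le1/(\kappa n)$ for $i\ne k$.

**Theorem 4.4 (Converse).** Let $G$ be of type A, B or C, and let Assumption 4.1 hold. Suppose that
$$n_{\rm eff}\,\mathrm{SNR}^q\le c_1\iota^{2-q}$$
for a small constant $c_1$. Then, with probability at least $1-1/n$, the training loss obeys the bound of Theorem 4.3, and there is a label $j$ such that for all $t\le T^*$:

- Class $j$ does not learn the signal: $\max_r|\gamma_{j,r}(t)|\le2\iota\sigma_0\|\boldsymbol\mu\|$.
- Every test node with label $j$ has expected loss at least $0.69$. Hence $L_{\mathcal D}(t)\ge0.69\kappa$.

The two conditions differ by a factor of order $\log^{q-2}(nm)$. We next evaluate the gain. Let $\bar D$ be the mean of the $D_i$, and let
$$H=\Big(\frac1n\sum_iD_i^{-(q-1)/2}\Big)^{-2/(q-1)}.$$

**Proposition 4.5.**

(a) Every graph satisfies $\Gamma(G)\le D_{\min}^{q/2}$ and
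$$\frac{D_{\min}^{(q-2)/2}}{\max_k\sum_{i\in\mathcal N(k)}D_i^{-1}}\le\Gamma(G)\le\frac1{\max_k\sum_{i\in\mathcal N(k)}D_i^{-(q+2)/2}}.$$

(b) Every graph satisfies $\Gamma(G)\le\bar D^{(q-2)/2}$, with equality exactly when it is regular.

(c) A graph of type C satisfies $\Gamma(G)\asymp\min\{D_{\min}^{q/2},H^{(q-2)/2}\}$.

By (b), the factor in (1) is the largest gain that a connected graph of that mean degree can have. By (a), it is attained up to constants whenever $D_{\max}\asymp D_{\min}$. Chernoff's bound gives this property, and homophily, for the SBM of [1] as soon as $D\ge C\log n$. Thus (1) remains sufficient far below the density assumed there.

In the degree-corrected SBM, labels are independent and uniform, and nodes have weights $\theta_i\in(0,1]$. Each pair $\{i,k\}$ is independently an edge with probability $\theta_i\theta_kp$ if the labels agree and $\theta_i\theta_ks$ otherwise. We assume that $\Xi=(p-s)/(p+s)\in(0,1)$ is constant and that $\sum_i\theta_i\ge\theta_0n$ for a constant $\theta_0>0$. In the next two statements, $\kappa$ and the other constants depend on $\Xi$ and $\theta_0$.

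**Corollary 4.6 (Unequal degrees).** Suppose $\theta_i\theta_k\,n(p+s)^2\ge C\log n$ for all $i\ne k$. With probability at least $1-1/n$, the graph is homophilous and of type C, and
$$n_{\rm eff}\asymp n\min\{D_{\min}^{q/2},\,H^{(q-2)/2}\}.$$

Unit weights give the model of [1], so (1) is the sharp threshold for signal learning there. Now take $p,s$ constant and lower one weight to $C\log n/n$. Then $n_{\rm eff}$ falls from order $n^{q/2}$ to order $n\log^{q/2}n$. An even smaller change suffices.

**Corollary 4.7 (One edge).** Draw an SBM on $n-1$ nodes with $p+s\ge C\sqrt{\log n/n}$, and put $D=n(p+s)/2$. Delete the inter-class edges at one fixed node $u$, and add an isolated node $v$ with $y_v=y_u$. Call this graph $G_0$, and let $G_1=G_0+\{u,v\}$. With probability at least $1-1/n$, both graphs are homophilous, $G_1$ is of type B, and
$$n_{\rm eff}(G_0)\asymp nD^{(q-2)/2},\qquad n_{\rm eff}(G_1)\asymp n.$$

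Consider the range $C\iota^{q-2}D^{-(q-2)/2}\le n\,\mathrm{SNR}^q\le c\,\iota^{2-q}$. Up to logarithms, it is the whole range in which [1] separates GCNs from MLPs. Throughout it, training on $G_0$ learns the signal and gives vanishing test loss, while training on $G_1$ gives constant test loss.

In each row below, both theorems apply, so the threshold is $n_{\rm eff}\mathrm{SNR}^q=\tilde\Theta(1)$.

| Training graph, with balanced classes | Order of $n_{\rm eff}$ |
|---|---|
| No edges (MLP) | $n$ |
| Dense SBM | $nD^{(q-2)/2}$ |
| Degree-corrected SBM of Corollary 4.6 | $n\min\{D_{\min}^{q/2},H^{(q-2)/2}\}$ |
| $G_1$ | $n$ |
| One star on each class | $1$ |

## 5 Proof Roadmap

The lemmas below hold under Assumption 4.1, on the event $\mathcal E$ of Lemma A.1. All proofs are in the appendices.

### 5.1 The Signal Depends on the Accumulated Loss

Equation (2) can be integrated. It shows that a class learns the signal only if its nodes remain unfitted for long enough in total.

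**Lemma 5.1.** For each label $j$:

(a) $\sum_{i\in V_j}\Omega_i(\infty)\le CM$.

(b) If $\max_r\gamma_{j,r}(t_0)=1$, then $\sum_{i\in V_j}(\Omega_i(\infty)-\Omega_i(t_0))\le M/n$.

(c) If $\sum_{i\in V_j}\Omega_i(t)\le c_2\iota^{2-q}M$ for a small constant $c_2$, then $\max_r\gamma_{j,r}(t)<2\iota\varepsilon\,\mathrm{SNR}$.

(d) Every $\gamma_{j,r}$ is nondecreasing and is at least $-\iota\varepsilon\,\mathrm{SNR}$.

### 5.2 The Noise Depends on the Overlap Matrix

**Lemma 5.2.** For all $t,t'\le T^*$ and all $j,r,k$, we have $\sigma_p\|\mathbf w_{j,r}(t)\|\le3\varepsilon$,
$$|g_{j,r,k}(t)-g_{j,r,k}(t')|^2\le nm|t-t'|,\tag{5}$$
$$\Big|g_{j,r,k}(t)-g_{j,r,k}(0)-\sum_ijy_iK_{ki}\rho_{j,r,i}(t)\Big|\le\varepsilon/n.\tag{6}$$

For a component $\mathcal C$, put
$$T_{\mathcal C}=\varepsilon^{2-q}\Gamma(\mathcal C),\qquad S_{\mathcal C}=\frac{\iota^{2-q}T_{\mathcal C}}{4\cdot3^{q-1}}.$$
The maximizer in Definition 4.2 bounds the noise from above for a time of order $S_{\mathcal C}$.

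**Lemma 5.3.** Let $t\le T^*$, and suppose $\Omega_i(t)\le2S_{\mathcal C}$ for all $i\in\mathcal C\cap V_j$. Then $g_{j,r,k}\le3\iota\varepsilon n^{2/(q-2)}\le1$ on $[0,t]$, for all $r$ and all $k\in\mathcal C$.

### 5.3 The Role of Assortativity

Nodes of the other class push a neuron down. Assortativity ensures that they deactivate themselves before they can cancel the push of the neuron's own class.

**Lemma 5.4.** On a graph of type A, B or C, for $k\in V_j$ and $t\le T^*$,
$$g_{j,r,k}\ge(1-\vartheta^2)\sum_{i\in V_j}K_{ki}\rho_{j,r,i}-4\iota\varepsilon.$$

### 5.4 Two Stages of Memorization

Here $G$ is of type A, B or C. Call node $i$ *memorized* once $\max_r\rho_{y_i,r,i}\ge\rho_*:=1/(n^2m)$. Let $t_j$ be the first time at which $\max_r\gamma_{j,r}=2\iota\varepsilon\,\mathrm{SNR}$, capped at $T^*$. Let $t_{\mathcal C}$ be the minimum of $t_j$ over the labels present in $\mathcal C$.

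**Stage 1.** Memorization begins on the time scale given by the gain.

**Lemma 5.5.** There is a constant $C_2$ such that the following holds outside an event of probability $2n^{-2}$. Every component with $t_{\mathcal C}\ge C_2T_{\mathcal C}$ contains a memorized node at time $C_2T_{\mathcal C}$.

**Stage 2.** A memorized node lifts nearby nodes far above their initial scale. They are then memorized in a time that does not depend on $\sigma_0$, and the process repeats.

**Lemma 5.6.** Suppose a node of $\mathcal C\cap V_j$ is memorized at time $\tau$, and $\tau+T_{\mathcal C}\le t_j$. Then $\Omega_i(T^*)\le\tau+T_{\mathcal C}$ for all $i\in\mathcal C\cap V_j$.

### 5.5 Test Loss Analysis

**Lemma 5.7.** For $t\le T^*$, the expected loss of a test node with label $j$ lies between $\ell(\Psi_j+1/n)$ and $e^{2-\kappa^q\Psi_j}+e^{-n^2}$.

## 6 Conclusion and Limitation

On the graphs covered by both theorems, the benefit of a graph convolution is the factor by which it delays the first memorization in a component. The gain $\Gamma$ computes this delay. For a given mean degree it is largest on regular graphs, and one leaf is enough to reduce it to a constant.

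**Limitation.** We analyze gradient flow. Since $\nabla L_{\mathcal S}$ is locally Lipschitz, gradient descent tracks the flow on $[0,T^*]$ as its step size tends to zero, but we give no explicit step size. Our polynomial conditions on $\sigma_0$ and $d$ are stronger than those of [1]. The converse does not cover general sparse graphs with inter-class edges. Its test statement concerns the loss with fresh noise, as in [2]. It says nothing about classification error or about test nodes attached to the training graph.

## A Preliminary Lemmas

The constant $C_0$ is chosen after all other constants.

### A.1 Noise and Initialization

Let $\Pi$ be the orthogonal projection onto the span of $\boldsymbol\mu,\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$.

**Lemma A.1.** With probability at least $1-1/(2n)$, the following event $\mathcal E$ holds for all indices.

1. $|\hat K_{ik}-K_{ik}|\le d^{-1/3}$.
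2. $|g_{j,r,i}(0)|\le\iota\varepsilon\nu_i$ and $|\gamma_{j,r}(0)|\le\iota\varepsilon\,\mathrm{SNR}$.
3. $\sigma_p\|\mathbf w_{j,r}(0)\|\le2\varepsilon$ and $\sigma_p^2d\,\|\Pi\mathbf W(0)\|_F^2\le1$.
4. $\max_r\gamma_{j,r}(0)\ge\varepsilon\,\mathrm{SNR}$.

*Proof.* By Bernstein's inequality, all $\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle/(\sigma_p^2d)$ lie within $d^{-1/3}$ of $\mathbb 1\{i=k\}$, except with probability $2n^2e^{-cd^{1/3}}$. The rows of $\mathbf P$ are probability vectors, so item 1 follows.

Given such noise, $g_{j,r,i}(0)$ is a centered Gaussian with variance in $[\varepsilon^2\nu_i^2/2,\,2\varepsilon^2\nu_i^2]$. Gaussian and chi-square tail bounds give item 2 and the first part of item 3. The second part follows from Markov's inequality, since its left side has mean at most $2m(n+1)\varepsilon^2$. Item 4 fails with probability at most $2(0.85)^m$. ∎

For one neuron, write $z_i^\pm=g_{j,r,i}(0)/\varepsilon\pm1/n$. Given the noise, these vectors are independent and identically distributed over the neurons $(j,r)$.

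**Lemma A.2.** Condition on noise satisfying item 1. Then
$$\mathbb P(z_i^-\ge\nu_i/4)\ge\tfrac13,\qquad \mathbb E|z_i^\pm|\le2\nu_i,\qquad \mathbb E|z_i^\pm|^{q-1}\le C\nu_i^{q-1}.$$
For fixed $\mathbf b\ge0$, with probability at least $1/6$,
$$\sum_ib_i[z_i^-]_+^{q-1}\ge c\sum_ib_i\nu_i^{q-1}.$$

*Proof.* The first three claims follow from the variance bounds above and $1/n\le\nu_i/\sqrt n$. For the last, normalize $\sum_ib_i\nu_i^{q-1}=1$. The variable $Y=\sum_ib_i\nu_i^{q-1}\mathbb 1\{z_i^-\ge\nu_i/4\}$ lies in $[0,1]$ and has mean at least $1/3$. Hence $\mathbb P(Y\ge1/6)\ge1/6$, and the sum in question is at least $4^{1-q}Y$. ∎

### A.2 Graph Properties

In Definition 4.2, the choice $\mathbf h=\mathbf 1$ has value at least $1/n$. Any $\mathbf h$ with value at least $1/n$ satisfies $h_i^{q-2}\le n/K_{ii}\le n^2$. So the maximum is attained, and a maximizer satisfies
$$\sum_{k\in U}K_{ik}h_k^{q-1}\le\frac{h_i}{\Gamma(U)},\qquad \nu_i\le h_i\le n^{2/(q-2)}.\tag{7}$$
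Enlarging $U$ can only decrease $\Gamma(U)$, and $\Gamma(\{i\})=D_i^{q/2}$. In particular $1/n\le\Gamma(U)\le n^{q/2}$. All constant multiples of $T_{\mathcal C}$ used below are therefore smaller than $T^*$.

**Proof of Proposition 4.5.** Monotonicity gives $\Gamma(G)\le D_{\min}^{q/2}$. For the lower bound in (a), take $\mathbf h=D_{\min}^{-1/2}\mathbf 1$ and note that each row sum of $\mathbf K$ is at most the largest column sum of $\mathbf P$.

Let $\mathbf h$ be a maximizer. By (7), the nonnegative matrix $\mathbf K\,\mathrm{diag}(\mathbf h^{q-2})$ has spectral radius at most $1/\Gamma(G)$. The symmetric matrix $\mathbf P^\top\mathrm{diag}(\mathbf h^{q-2})\mathbf P$ has the same spectrum. Since $\mathbf h\ge\boldsymbol\nu$,
$$\sum_iD_i^{-(q-2)/2}(\mathbf P\mathbf x)_i^2\le\|\mathbf x\|^2/\Gamma(G)\qquad\text{for all }\mathbf x.$$
Coordinate vectors give the upper bound in (a). The vector $\mathbf x=\mathbf 1$ and Jensen's inequality give the bound in (b), strictly unless $G$ is regular. For regular graphs, the lower bound in (a) gives equality.

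For (c), put $\bar\nu=H^{-1/2}$ and $\nu_*=\max_i\nu_i$. The vector $h_i=\nu_i+\bar\nu$ satisfies
$$(\mathbf K\mathbf h^{q-1})_i\le\nu_i^2h_i^{q-1}+\kappa^{-1}(2\bar\nu)^{q-1}\le C(\nu_*^q+\bar\nu^{q-2})h_i,$$
which gives the lower bound.

For the upper bound, choose a class $V_j$ that carries at least half of $\sum_i\nu_i^{q-1}$. Given $\mathbf h\ge\boldsymbol\nu$, define $\bar h$ by $\bar h^{q-1}=|V_j|^{-1}\sum_{i\in V_j}h_i^{q-1}$. Then $\bar h\ge\bar\nu/2$. Some $i\in V_j$ has $h_i\le\bar h$, while $(\mathbf K\mathbf h^{q-1})_i\ge\kappa^2\bar h^{q-1}$. Hence $\Gamma(G)\le C\bar\nu^{2-q}$. Together with (a), this proves (c). ∎

**Proof of Corollary 4.6.** Write $\approx$ for equality up to a factor $1\pm\delta$, where the constant $\delta$ can be made as small as we wish by enlarging $C$. Put $\Theta_1=\sum_i\theta_i$ and $\Theta_2=\sum_i\theta_i^2$. Both are of order $n$. By Hoeffding's inequality, each class carries $\approx$ half of each of $n$, $\Theta_1$ and $\Theta_2$.

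Condition on such labels. Up to an additive error of at most 2, the following counts are sums of independent Bernoulli variables.

- The same-class and other-class neighbors of $i$ have expected numbers $\approx\theta_ip\Theta_1/2$ and $\approx\theta_is\Theta_1/2$.
- The common neighbors of $i\ne k$ have expected number $\approx\theta_i\theta_k(p^2+s^2)\Theta_2/2$ if the labels agree, and $\approx\theta_i\theta_kps\,\Theta_2$ otherwise.

Each mean exceeds a large multiple of $\log n$. Chernoff's bound and a union bound give
$$\kappa_i\approx\Xi,\qquad K_{ik}\approx(1+\Xi^2y_iy_k)\,\Theta_2/\Theta_1^2\quad(i\ne k).$$
Since $\Theta_2/\Theta_1^2\asymp1/n$ and $K_{ii}\ge K_{ik}$, the graph is of type C for small $\kappa$. Now apply Proposition 4.5(c). ∎

**Proof of Corollary 4.7.** The same counts show that, on the $n-1$ original nodes, all degrees are of order $D$. They also give $\kappa_i\approx\Xi$ and $K_{ik}\approx(1+\Xi^2y_iy_k)/n$ for distinct $i,k\ne u$.

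The node $u$ has $\kappa_u=1$ and $D_u\approx np/2$. It shares $\approx np^2/2$ neighbors with each node of its own class and $\approx nps/2$ with each node of the other class. Hence $K_{ui}\approx(1+\Xi y_uy_i)/n$.

Because $\Xi\ge\Xi^2$, the original nodes form a graph of type C. Proposition 4.5(c) gives $n_{\rm eff}(G_0)\asymp nD^{(q-2)/2}$.

The same estimates hold in $G_1$. There $\mathcal N(v)=\{u,v\}$ meets no neighborhood of the other class. So $G_1$ is assortative with $[n]\setminus B=\{v\}$, and $\Gamma(\{v\})=2^{q/2}$. The column sums of $\mathbf P$ are bounded by a constant, so Proposition 4.5(a) gives $\Gamma(G_1)\asymp1$. Thus $G_1$ is of type B for small $\kappa$, and $n_{\rm eff}(G_1)\asymp n$. ∎

## B Analysis of the Coefficients

On $\mathcal E$ we have $L_{\mathcal S}(0)\le1$. The energy identity of the flow gives
$$\sigma_p^2d\int_0^t\|\dot{\mathbf W}\|_F^2=\frac{nm}q\big(L_{\mathcal S}(0)-L_{\mathcal S}(t)\big)\le\frac{nm}2.\tag{8}$$
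In particular, the flow exists for all time.

**Proof of Lemma 5.1.** By (2), each $\gamma_{j,r}$ is nondecreasing, which gives (d). It keeps its sign, because the right side of (2) is locally Lipschitz in $\gamma_{j,r}$ and vanishes at zero. If $\gamma_{j,r}(0)>0$, integration gives
$$\gamma_{j,r}(t)^{2-q}=\gamma_{j,r}(0)^{2-q}-(q-2)\,\mathrm{SNR}^2\sum_{i\in V_j}\kappa_i^q\,\Omega_i(t).$$
The left side is positive, so item 4 of Lemma A.1 gives (a).

Starting the integration at $t_0$ bounds the sum in (b) by
$$C\,\mathrm{SNR}^{-2}=CM(\varepsilon\,\mathrm{SNR})^{q-2}\le M/n.$$
Under the hypothesis of (c), the identity gives $\gamma_{j,r}(t)^{2-q}\ge(1-(q-2)c_2)(\iota\varepsilon\,\mathrm{SNR})^{2-q}$. This proves (c) when $(q-2)c_2<1-2^{2-q}$. ∎

**Proof of Lemma 5.2.** Inequality (5) follows from (8), the Cauchy–Schwarz inequality and $\|\tilde{\boldsymbol\xi}_k\|^2\le2\sigma_p^2d$.

Only $\Pi\mathbf W$ moves. Since the network is homogeneous of degree $q$,
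$$\sigma_p^2d\,\frac{\mathrm d}{\mathrm dt}\|\Pi\mathbf W\|_F^2=2m\sum_i\omega_iy_if_i\le2m\log T^*\sum_i(\omega_i+1/T^*).$$
The inequality is immediate for terms with $y_if_i\le\log T^*$. For the others, use $\omega_i\le e^{-y_if_i}$ and the fact that $xe^{-x}$ decreases for $x\ge1$.

Put $Z=1/(\varepsilon\min\{1,\mathrm{SNR}\})$, so that $nm\le Z$, $M\le Z^q$ and $d\ge Z^{C_0}$. By Lemma 5.1(a), for $t\le T^*$,
$$\sigma_p\sqrt d\,\|\Pi\mathbf W(t)\|_F\le R:=Z^Cd^{1/(8q)}.$$
Therefore $\sigma_p\|\mathbf w_{j,r}\|\le2\varepsilon+R/\sqrt d\le3\varepsilon$.

Also $|g_{j,r,i}|\le2R$, so $\sum_i\rho_{j,r,i}\le CM(2R)^{q-1}\le Z^Cd^{1/8}$. Replacing $\hat{\mathbf K}$ by $\mathbf K$ in (3) thus costs at most $Z^Cd^{1/8-1/3}\le\varepsilon/n$. ∎

**Proof of Lemma 5.3.** Let $\mathbf h$ be a maximizer for $\mathcal C$, and fix $r$. As long as $g_{j,r,k}\le3\iota\varepsilon h_k$ on $\mathcal C$, we have $\rho_{j,r,i}\le2S_{\mathcal C}(3\iota\varepsilon h_i)^{q-1}$ on $\mathcal C\cap V_j$.

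For $k\in\mathcal C$, all other nodes contribute nonpositive terms to (6). Hence (7) gives
$$g_{j,r,k}\le\iota\varepsilon\nu_k+\frac\varepsilon n+2S_{\mathcal C}(3\iota\varepsilon)^{q-1}\frac{h_k}{\Gamma(\mathcal C)}\le\frac52\,\iota\varepsilon h_k.$$
By continuity, the bound persists on $[0,t]$. Finally, use $h_k\le n^{2/(q-2)}$ and Assumption 4.1. ∎

**Proof of Lemma 5.4.** Fix the neuron $(j,r)$ and omit it from the notation. Put $X_k=\sum_{i\in V_j}K_{ki}\rho_i$. By (6),
$$g_k\ge\varepsilon z_k^-+X_k\qquad(k\in V_j\setminus B).\tag{9}$$
This proves the lemma outside $B$, and so for all graphs of type A.

For the other types, put
$$a=\beta\sum_{i\in B\cap V_j}\rho_i,\qquad a'=\beta\sum_{i\in B\cap V_{-j}}\rho_i,\qquad \Phi'=\beta\sum_{k\in B\cap V_{-j}}[\varepsilon z_k^+]_+^{q-1}.$$
Assortativity and (6) give
$$g_k\ge\varepsilon z_k^-+X_k-\vartheta a'\quad\text{and}\quad X_k\ge a\qquad(k\in B\cap V_j),\tag{10}$$
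$$g_k\le\varepsilon z_k^++\vartheta a-a'\qquad(k\in B\cap V_{-j}).\tag{11}$$

The function $a'-\vartheta a$ starts at zero, and $a$ is nondecreasing. When $a'-\vartheta a>0$, (11) gives $\dot a'\le\Phi'$. When $a'-\vartheta a>2\iota\varepsilon$, it gives $\dot a'=0$. Consequently,
$$a'\le\vartheta a+\min\{2\iota\varepsilon,\ t\Phi'\}.\tag{12}$$
Substituting (12) into (10) proves the lemma. ∎

## C Two-Stage Dynamics Analysis

### C.1 First Stage: The First Memorized Node

**Proof of Lemma 5.5.** Fix $\mathcal C$ and condition on the noise. We use two elementary facts.

- If an initial configuration has probability at least $c$, then some neuron of a prescribed class has it, except with probability $(1-c)^m\le n^{-3}$. We use this at most twice per component.
- A function with $\psi(0)\ge-C$ and $\dot\psi\ge\alpha\max\{1,[\psi]_+^{q-1}\}$ blows up by time $C'/\alpha$, where $C'$ depends only on $C$ and $q$.

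Suppose that $t_{\mathcal C}\ge C_2T_{\mathcal C}$ and that no node of $\mathcal C$ is memorized at time $C_2T_{\mathcal C}$. Up to that time, (6) gives $g_{j,r,k}\le2\iota\varepsilon+n\rho_*\le2/n$ for all neurons and all $k\in\mathcal C$. The signal terms are small by the definition of $t_{\mathcal C}$ and Lemma 5.1(d). Hence
$$|\omega_k-\tfrac12|\le1/n\qquad(k\in\mathcal C).\tag{13}$$
We show that a linear function of the $\rho_i$ then blows up by time $CT_{\mathcal C}$. This is a contradiction when $C_2$ is large.

*Types A and B.* For type A, put $U=\mathcal C$. For type B, the matrix $\mathbf K$ has no inter-class entries on $[n]\setminus B$, so $\Gamma([n]\setminus B)=\Gamma(U)$ for one of the sets $U=V_j\setminus B$. In both cases, $U\subseteq V_j\setminus B$ for some $j$, and $\Gamma(U)\le\Gamma(\mathcal C)/\kappa$.

Let $\mathbf K_U$ be the principal submatrix on $U$, and put $\lambda=1/(2\Gamma(U))$. The set
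$$\{\mathbf v:\ \mathbf v\ge\mathbf K_U\mathbf h^{q-1}-\lambda\mathbf h\ \text{ for some }\mathbf h\ge\boldsymbol\nu\}$$
is convex and upward closed. It omits the origin, by the definition of $\Gamma(U)$. Separation therefore gives a nonzero $\boldsymbol\pi\ge0$ such that, with $\mathbf b=\mathbf K_U\boldsymbol\pi$,
$$\sum_ib_ih_i^{q-1}\ge\lambda\,\boldsymbol\pi^\top\mathbf h\qquad\text{for all }\mathbf h\ge\boldsymbol\nu.$$
Scale $\boldsymbol\pi$ so that $\sum_ib_i\nu_i^{q-1}=1$. Taking $\mathbf h=\boldsymbol\nu$ gives $\lambda\boldsymbol\pi^\top\boldsymbol\nu\le1$.

Given $\mathbf x$ with $\boldsymbol\pi^\top\mathbf x>0$, take $\mathbf h=\max\{\boldsymbol\nu,\alpha\mathbf x\}$ with $\alpha=2/(\lambda\boldsymbol\pi^\top\mathbf x)$. This yields $1+\alpha^{q-1}\sum_ib_i[x_i]_+^{q-1}\ge2$. Thus, for every $\mathbf x$,
$$\sum_ib_i[x_i]_+^{q-1}\ge[\lambda\,\boldsymbol\pi^\top\mathbf x/2]_+^{q-1}.\tag{14}$$

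For a neuron of class $j$, define on $U$
$$\mathbf x(t)=\mathbf z^-+\mathbf K_U\boldsymbol\rho(t)/\varepsilon,\qquad \psi=\lambda\,\boldsymbol\pi^\top\mathbf x/2.$$
Lemma A.2 gives $\mathbb E|\psi(0)|\le1$. By that lemma and Markov's inequality, with probability at least $1/12$ we have both $\psi(0)\ge-12$ and $\sum_ib_i[z_i^-]_+^{q-1}\ge c$. Choose such a neuron.

By (9), $g_i\ge\varepsilon x_i\ge\varepsilon z_i^-$ on $U$. Then (13) and (14) give
$$\dot\psi=\frac\lambda{2\varepsilon}\sum_ib_i\omega_i[g_i]_+^{q-1}\ge c\lambda\varepsilon^{q-2}\max\{1,[\psi]_+^{q-1}\}.$$
So $\psi$ blows up by time $C\varepsilon^{2-q}\Gamma(U)\le CT_{\mathcal C}$.

*Type C.* Here $\beta\asymp1/n$. Put $\bar\nu=H^{-1/2}$, and let $v$ be a node of minimum degree. By Proposition 4.5(c), it suffices to obtain blow-up by time $C\varepsilon^{2-q}\min\{\bar\nu^{2-q},\nu_v^{-q}\}$. The two terms correspond to growth of a whole class and growth of the single node $v$.

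**Growth of a whole class.** By Lemma A.2, $\sum_k[z_k^-]_+^{q-1}\ge cn\bar\nu^{q-1}$ with probability at least $1/6$. So there is a label $j$ for which, with probability at least $1/12$, this holds and $V_j$ carries at least half of the sum. Markov's inequality gives $\sum_k|z_k^-|\le Cn\bar\nu$ except with probability $1/24$. Choose a neuron of class $j$ with all these properties.

Put $\Phi=\beta\sum_{k\in V_j}[\varepsilon z_k^-]_+^{q-1}$. Then
$$\Phi\ge c(\varepsilon\bar\nu)^{q-1},\qquad \Phi'\le(1+Cn^{-1/2})\Phi.$$
The second bound follows from Minkowski's inequality, $z_k^+-z_k^-=2/n$ and $\bar\nu\ge n^{-1/2}$.

We claim that $\sqrt\vartheta\,a'\le a$ throughout. Equality holds at time zero. At any time of equality, (10) gives $g_k\ge\varepsilon z_k^-$ on $V_j$, and (11) gives $g_k\le\varepsilon z_k^+$ on $V_{-j}$. By (13),
$$\sqrt\vartheta\,\dot a'-\dot a\le\sqrt\vartheta\,(\tfrac12+\tfrac1n)\Phi'-(\tfrac12-\tfrac1n)\Phi<0.$$
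This proves the claim.

It follows that $g_k\ge\varepsilon z_k^-+(1-\sqrt\vartheta)a$ on $V_j$. Using Jensen's inequality for the second term below, we get
$$\dot a\ge c\max\Big\{(\varepsilon\bar\nu)^{q-1},\ \big[(1-\sqrt\vartheta)a-C\varepsilon\bar\nu\big]_+^{q-1}\Big\}.$$
Hence $\psi=(1-\sqrt\vartheta)a/(\varepsilon\bar\nu)-C$ blows up by time $C(\varepsilon\bar\nu)^{2-q}$.

**Growth of one node.** By Lemma A.2 and Markov's inequality, a neuron of class $y_v$ satisfies $z_v^-\ge\nu_v/4$ and $\Phi'\le C(\varepsilon\bar\nu)^{q-1}$ with probability at least $1/6$. Choose such a neuron.

Since $\bar\nu\le\nu_v$, we have $t\Phi'\le\varepsilon\nu_v/8$ for $t\le c(\varepsilon\bar\nu)^{2-q}$. On that interval, (10), (12) and (13) give
$$\dot\rho_v\ge\tfrac13\big(\varepsilon\nu_v/8+(1-\vartheta^2)\nu_v^2\rho_v\big)^{q-1}.$$
This inequality forces blow-up by time $C\varepsilon^{2-q}\nu_v^{-q}$, provided that time lies in the interval. If it does not, then $\bar\nu^{2-q}\le C\nu_v^{-q}$, and the bound for a whole class already suffices. ∎

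### C.2 Second Stage: Spread Through the Class

**Proof of Lemma 5.6.** Suppose $i\in\mathcal C\cap V_j$ is memorized at time $t$ by the neuron $(j,r)$. Let $k\in V_j$ satisfy $K_{ki}>0$, where $k=i$ is allowed. On $[t,T^*]$, Lemma 5.4 and Assumption 4.1 give
$$g_{j,r,k}\ge(1-\vartheta^2)\max\Big\{\frac{\rho_*}{n^2},\frac{\rho_{j,r,k}}n\Big\}-4\iota\varepsilon\ge c\Big(\frac1{n^4m}+\frac{\rho_{j,r,k}}n\Big).$$
Since $\omega_k=\dot\rho_{j,r,k}/g_{j,r,k}^{q-1}$ on this interval, integration yields
$$\int_t^{T^*}\omega_k\le Q:=Cn(n^4m)^{q-2}.\tag{15}$$

Assume $t+4Q\le t_j$. We show that $k$ is memorized by time $t+4Q$. By (15), at some time in $[t,t+4Q]$ we have $\omega_k\le1/4$, that is, $y_kf_k\ge\log3$. Before $t_j$ we have $\Psi_j\le1/n$, so (4) gives $\max_{r'}g_{j,r',k}\ge1$ at that time.

Let $t'\le t+4Q$ be the first time at which $\max_{r'}g_{j,r',k}=1/2$, and let $r'$ attain the maximum. Since $g_{j,r',k}(0)<1/4$, inequality (5) shows that $t'\ge1/(16nm)$. It also shows that $g_{j,r',k}\ge1/4$ on $[t'-1/(16nm),\,t']$.

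On this interval, (4) gives $y_kf_k\le1/n+2^{-q}\le\log2$, so $\omega_k\ge1/3$. Therefore
$$\rho_{j,r',k}(t')\ge\frac{4^{1-q}}{48nm}\ge\rho_*,$$
and $k$ is memorized.

The set $\mathcal C\cap V_j$ is connected through its pairs with $K_{ki}>0$. Assumption 4.1 gives $5nQ\le\varepsilon^{2-q}/n\le T_{\mathcal C}$. We may therefore repeat the argument, and every node of the set is memorized by time $\tau+4nQ$. Applying (15) with $k=i$ gives $\Omega_i(T^*)\le\tau+4nQ+Q\le\tau+T_{\mathcal C}$. ∎

## D Population Loss and Proofs of the Theorems

**Proof of Lemma 5.7.** The margin of a test node with label $j$ has the form $(\kappa')^q\Psi_j-b+\zeta$, where $\kappa'\in[\kappa,1]$. The term $b$ is the signal contribution of the neurons of class $-j$, and $0\le b\le1$ by Lemma 5.1(d).

The noise contribution satisfies $|\zeta|\le\max_{j',r}|\langle\mathbf w_{j',r},\tilde{\boldsymbol\xi}\rangle|^q$, where $\tilde{\boldsymbol\xi}$ is the aggregated test noise. By Lemma 5.2, each inner product is a centered Gaussian with standard deviation at most $3\varepsilon$. Hence
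$$\mathbb E|\zeta|\le Cm\varepsilon^q\le1/n,\qquad 3\,\mathbb E\big[|\zeta|\mathbb 1\{|\zeta|>1\}\big]\le Cme^{-c/\varepsilon^2}\le e^{-n^2}.$$
The lower bound follows from Jensen's inequality, since $\ell$ is convex and decreasing. For the upper bound, the loss is at most $e^{2-\kappa^q\Psi_j}$ when $|\zeta|\le1$, and at most $3|\zeta|$ otherwise. ∎

**Proof of Theorem 4.3.** By Lemma 5.1(a), for each $t$ there is $t'\le t$ with $\sum_i\omega_i(t')\le CM/t$. Once this bound is at most $1/2$, we have $\ell(y_if_i)=-\log(1-\omega_i)\le2\omega_i$ at time $t'$. The loss is nonincreasing, so $L_{\mathcal S}(t)\le CM/(nt)$.

Now assume the condition on $n_{\rm eff}$, and fix $j$. It gives
$$\sum_{i\in V_j}S_{\mathcal C_i}\ge c(\iota\varepsilon)^{2-q}n_{\rm eff}\ge cC_1M.$$
Let $\mathcal C$ maximize $S_{\mathcal C}$ among the components that meet $V_j$. For large $C_1$, we have $S_{\mathcal C}\ge M/n$.

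Let $t_0$ be the first time at which $\max_r\gamma_{j,r}=1$, with $t_0=\infty$ if there is none. For $i\in V_j$ and $t\le\min\{t_0,S_{\mathcal C_i}\}$, Lemma 5.3 applies because $\Omega_k(t)\le t$ for all $k$. With (4), it gives $y_if_i\le2$, so $\omega_i\ge1/9$.

If $t_0\ge S_{\mathcal C}$, then $\sum_{i\in V_j}\Omega_i(\infty)\ge cC_1M/9$. This contradicts Lemma 5.1(a) for large $C_1$. Hence $t_0<S_{\mathcal C}$, and Lemma 5.1(b) gives
$$\Omega_i(\infty)\le t_0+M/n\le2S_{\mathcal C}\qquad(i\in V_j).$$

Lemma 5.3 now applies to $\mathcal C$ on all of $[0,T^*]$. When $G$ is connected, this is the claimed noise bound. For any $i\in\mathcal C\cap V_j$, it also gives $y_if_i\le\Psi_j+1$. Therefore
$$\tfrac12e^{-\Psi_j-1}\le\ell(\Psi_j+1)\le nL_{\mathcal S}(t)\le CM/t.$$
So $\Psi_j\ge\log(ct/M)$ for both labels. This gives the signal bound, and Lemma 5.7 gives the test bound. ∎

**Proof of Theorem 4.4.** Work on $\mathcal E$ and the event of Lemma 5.5. Together they have probability at least $1-1/n$. The training loss bound was proved on $\mathcal E$ above.

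Put $C_3=C_2+1$. Lemmas 5.5 and 5.6 show that if $t_{\mathcal C}\ge C_3T_{\mathcal C}$, then for some label $j$ present in $\mathcal C$,
$$\Omega_i(T^*)\le C_3T_{\mathcal C}\qquad(i\in\mathcal C\cap V_j).\tag{16}$$
Choose $c_1\le\kappa c_2/C_3$.

For type A, let $j$ attain the minimum that defines $n_{\rm eff}$. Every $i\in V_j$ satisfies $\Omega_i(t_j)\le C_3T_{\mathcal C_i}$. This is trivial if $t_j<C_3T_{\mathcal C_i}$, and follows from (16) otherwise. Summing gives
$$\sum_{i\in V_j}\Omega_i(t_j)\le C_3\varepsilon^{2-q}n_{\rm eff}\le c_2\iota^{2-q}M.$$
Lemma 5.1(c) then forces $t_j=T^*$.

For types B and C, the only component is $\mathcal C=[n]$, and $n_{\rm eff}\ge\kappa n\Gamma(G)$. Thus $nC_3T_{\mathcal C}\le c_2\iota^{2-q}M$. Since $\Omega_i(t)\le t$, Lemma 5.1(c) gives $t_{\mathcal C}\ge C_3T_{\mathcal C}$. So (16) holds for some label $j$, and a second use of Lemma 5.1(c) gives $t_j=T^*$.

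In all cases, Lemma 5.1(d) now gives $|\gamma_{j,r}|\le2\iota\varepsilon\,\mathrm{SNR}=2\iota\sigma_0\|\boldsymbol\mu\|$ on $[0,T^*]$. In particular $\Psi_j\le1/n$. By Lemma 5.7, every test node with label $j$ has expected loss at least $\ell(2/n)\ge0.69$. ∎
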